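# Tight Bounds on the Activation Reads Needed to Select Messages for a One-Layer Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit-Guided Deliberation (CGD; Meng et al., 2026) chooses among $m$ messages by reading the receiver's activations on all $2^m$ message combinations. We determine how far this cost can be reduced in the worst case when the receiver is one normalized softmax attention layer, messages keep fixed positions, and the selector observes the receiver only through activation summaries. Let reads be accurate to $2^{-p}$ and let the score tolerance be $2^{-\ell}$, where $8\le\ell\le m/2$ and $p>\ell$. With no limit on the number of heads, $2^{\Theta(\sqrt{m\ell}+m\ell/p)}$ reads are necessary and sufficient. With a fixed number $H\ge p+2$ of heads and $m$ large, the answer is instead $2^{\Theta(m\ell^2/p^2)}$. The lower bounds cover adaptive randomized selectors, whose expected task utility is almost zero on receivers where exhaustive CGD always succeeds. The upper bounds use reads chosen in advance. With two attention layers, $\Omega(2^m)$ reads can be necessary at every finite precision.

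## 1 Introduction

An agent can answer better when some of the messages sent to it are withheld. Meng et al. (2026) show that the receiver's internal activations help decide which ones. Their method, CGD, records an activation summary for each combination of candidate messages and delivers the combination with the highest learned score. Their guarantee concerns a selector that scores every combination, and they name the resulting cost as a limitation.

Summaries of different combinations come from the same attention heads, so some may be predictable from others. We therefore ask:

*How many combinations must a selector read to match exhaustive CGD, and how does this number depend on the precision of the activations?*

We answer this question, up to constant factors in the exponent, for the one-layer receivers of Section 3.1. Our contributions are the following.

- **Lower bounds.** We construct receivers that force $2^{\Omega(\sqrt{m\ell}+m\ell/p)}$ reads. A second construction needs at most $p+2$ heads and forces $2^{\Omega(m\ell^2/p^2+(m\ell^2)^{1/3})}$ reads. Both apply to greedy search, beam search, and every other adaptive use of the summaries.
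- **Matching selectors.** We match the first bound throughout the parameter range, and the second when the number of heads and the precision are fixed and $m$ is large. At constant tolerance and sufficient precision, the $2^m$ reads of CGD can be reduced to $2^{\Theta(\sqrt m)}$ and no further.
- **Dependence on the architecture.** At constant tolerance and $\delta\log_2m$ bits of precision, the optimal exponent is $\Theta(m/\log^2m)$ for $p+2\le H\le m^{1-2\delta}$ heads and $\Theta(m/\log m)$ for $H\ge m^{1+3\delta}$ heads. A second attention layer can remove all but a constant factor of the saving.

## 2 Related Work

**Message selection.** Meng et al. (2026) bound the task-utility difference caused by pairwise training when all combinations are scored. We fix the learned score and study the difference caused by leaving combinations unread.

**Choice models.** An attention head is a multinomial logit over messages. A single logit model can be learned from $O(m\log m)$ sampled choices at constant error (Chierichetti et al., 2026). The closest result to ours is by Chierichetti et al. (2024): for general random utility models, subsets of size $\Theta(\sqrt m)$ are necessary and sufficient to predict all choices to constant error. There are $2^{\Theta(\sqrt m\log m)}$ such subsets, and their learner sees the full choice distribution on each. Our selector sees only a sum of value vectors, and our lower bounds count adaptive reads of every size.

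**Polynomial approximation.** The exponent $\sqrt{m\ell}$ comes from approximate inclusion–exclusion and the approximate degree of OR (Linial & Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999). The term $m\ell/p$ has the same origin as weight–degree tradeoffs (Servedio et al., 2012; Chandrasekaran et al., 2014) and ramp secret sharing (Bogdanov & Williamson, 2017; Bogdanov et al., 2019). Our grouping into blocks and our many-head construction adapt those ideas. The interpolation nodes follow Špalek (2008) and Bun & Thaler (2013). Hiding a random set is a standard method for oracle lower bounds (Feige et al., 2011).

**Sparse and rational approximation.** For the number of monomials needed to approximate OR on $n$ bits, Chattopadhyay et al. (2025) record the bounds $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$. We avoid the logarithm by using walks on an expander, an idea suggested by quantum search on graphs (Szegedy, 2004; Aaronson & Ambainis, 2005). Our few-head selector uses the classical Chebyshev–Markov rational functions (see Borwein & Erdélyi, 1995).

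**Heads and precision.** Chakrabarti et al. (2026), Hsu & Xu (2026), and Rajaraman et al. (2026) study which functions an attention layer can represent with limited heads or precision. We study how many evaluations are needed to optimize its input.

## 3 Activation Reads

### 3.1 Receivers, Reads, and Scores

Let $[m]$ be the set of candidate messages, and let index $0$ denote the prompt, which is always present. We fix any norm on $\mathbb R^d$.

**Receivers.** A *one-layer receiver with $H$ heads* assigns to each combination $A\subseteq[m]$ the summary

$$
r_A=\sum_{h=1}^H\frac{\sum_{i\in A\cup\{0\}}w_{hi}v_{hi}}{\sum_{i\in A\cup\{0\}}w_{hi}},\qquad w_{hi}>0,\quad v_{hi}\in\mathbb R^d. \tag{1}
$$

We write $\mu_h=\max_i\|v_{hi}\|$ and choose units so that $\sum_h\mu_h\le1$. Any linear summary of the first attention layer's output at the last token has this form, provided that omitted messages are masked and the other tokens keep their positions. For a message with several tokens, $w_{hi}$ is the sum of their exponentiated logits and $v_{hi}$ is their weighted mean value.

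**Reads.** A *read* of $A$ returns $\tilde r_A$ with $\|\tilde r_A-r_A\|\le2^{-p}$. A *selector* learns about the weights and values only through reads. It may be adaptive and randomized, and its other computation is unrestricted.

**Scores.** A score $S_r(A)$ is a known function of $A$ and of the table $r=(r_B)_{B\subseteq[m]}$. It is *admissible* if, for all tables $r,r'$ and all $A$,

$$
|S_r(A)-S_{r'}(A)|\le\max_B\|r_B-r'_B\|.
$$

CGD's score is affine in the table, so it is admissible after rescaling. A combination is *$\ell$-optimal* if its score is within $2^{-\ell}$ of the maximum.

Throughout, $\ell$ and $p$ are integers with

$$
8\le\ell\le m/2,\qquad p\ge\ell+1, \tag{2}
$$

and $c,C>0$ are absolute constants. If an estimated table is uniformly within $2^{-\ell-1}$ of $r$, then a maximizer of its score is $\ell$-optimal. In particular, exhaustive CGD returns an $\ell$-optimal combination.

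### 3.2 Key Observations

**One message can hide all the others.** If a message has value zero and dominates every head, each combination containing it has a summary near zero. When a random half of the messages behave this way, a large combination is unlikely to avoid them.

**Heads can cancel on small combinations.** The rational function $\prod_{j=0}^N(k-j)/(k+\kappa_j)$ vanishes at $k=0,\dots,N$. With $k=|A|$ and distinct $\kappa_j>0$, each of its partial fractions is one attention head. The difficulty is to obtain such cancellation while keeping $\sum_h\mu_h$ bounded and the summary of a large combination above the tolerance.

### 3.3 Theoretical Analysis

Our lower bounds use $d=1$ and $S_r(A)=r_A$. This ranks combinations exactly as the CGD score $r_A-r_\varnothing$ does. Reads round to the nearest multiple of $2^{1-p}$. The task has two answers, and the receiver's score for the correct answer minus its score for the incorrect one is $r_A-2^{-\ell-1}$. The task utility is therefore $u(A)=\mathbf 1[r_A>2^{-\ell-1}]$.

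We call a distribution over such receivers *$K$-hard* if both of the following hold.

1. Every receiver in its support has $\max_Ar_A>\frac32\,2^{-\ell}$. Hence every $\ell$-optimal combination, including the choice of exhaustive CGD, has utility one.
2. For every $Q$, every selector making at most $Q$ reads has expected utility at most $(Q+1)2^{-K}$.

**Theorem 1 (Lower bounds on activation reads).** *Assume (2). There are $K$-hard distributions over one-layer receivers with*

*(a) $K\ge c\,(\sqrt{m\ell}+m\ell/p)$ and at most $32m4^p$ heads;*

*(b) $K\ge c\,\big(m\ell^2/p^2+(m\ell^2)^{1/3}\big)$ and at most $2+\min\{p,(m\ell^2)^{1/3}\}$ heads.*

Appendix A.1 contains the proof. On these receivers the score already ranks every successful combination above every unsuccessful one. The loss in utility comes entirely from unread combinations, so better training cannot remove it.

The following simpler construction explains why our upper bounds are restricted to one layer.

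**Proposition 1 (Two layers).** *Assume (2). There is an $m$-hard distribution over attention-only receivers with two layers and one head per layer. It remains hard if each read returns the last token's full activation vectors at both layers, rounded coordinatewise.*

## 4 Selection by Extrapolation

### 4.1 Predicting Unread Summaries

Both of our selectors read a fixed family of combinations, estimate the whole table, and maximize the estimated score.

The first selector divides the messages into blocks. For a set $U$ of blocks, let $\mathcal C_U$ be their union. The estimate is

$$
\hat r_A=\sum_{U\in\mathcal F}c_U\,\tilde r_{A\cap\mathcal C_U}, \tag{3}
$$

where the family $\mathcal F$ and the coefficients $c_U$ do not depend on the receiver. Larger blocks require more reads but amplify read errors less.

The second selector uses a bound on the number of heads. With few heads, only a few messages can carry substantial attention. Keeping a fraction $x$ of the remaining messages approximately multiplies their total weight by $x$. Each head then becomes a rational function of $x$ with a negative pole. Such functions can be extrapolated from $x=O(\ell^2/p^2)$ to $x=1$.

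### 4.2 Message-Selection Guarantees

**Theorem 2 (Upper bounds on activation reads).** *Assume (2). For every admissible score, a deterministic nonadaptive selector returns an $\ell$-optimal combination, for all permitted read errors, using at most*

*(a) $2^{C(\sqrt{m\ell}+m\ell/p)}$ reads on one-layer receivers with any number of heads;*

*(b) $2^{C(m\ell^2/p^2+H2^p\log m)}$ reads on one-layer receivers with at most $H$ heads, where $H$ is known.*

Appendix A.2 contains the proof. Neither bound depends on the summary dimension or on the size of the logits.

Let $Q^\star$ be the least number of reads that suffices to find an $\ell$-optimal combination with probability at least $1/2$. Here we take the worst case over admissible scores, read errors, and one-layer receivers with at most $H$ heads.

**Corollary 1 (Optimal number of reads).** *Assume (2), and let $m\to\infty$.*

*(i) If $H$ is unrestricted, then $\log Q^\star=\Theta(\sqrt{m\ell}+m\ell/p)$, uniformly in $\ell$ and $p$.*

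*(ii) If $\ell$, $p$, and $H\ge p+2$ are fixed, then $\log Q^\star=\Theta(m\ell^2/p^2)$, with absolute implied constants.*

*(iii) Fix $\ell$ and $0<\delta<1/2$, and let $p=\lceil\delta\log_2m\rceil$. Then $\log Q^\star=\Theta(m/\log^2m)$ for $p+2\le H\le m^{1-2\delta}$, and $\log Q^\star=\Theta(m/\log m)$ for $H\ge m^{1+3\delta}$.*

## 5 Conclusion

For a one-layer receiver with fixed message positions, reading every combination is unnecessary when the activations are precise enough. The attainable saving is limited, however. At fixed precision, $p+2$ heads already force exponentially many reads. With unrestricted heads, no finite precision reduces the worst-case count below $2^{\Omega(\sqrt m)}$. A polynomial-cost version of CGD with a worst-case guarantee therefore needs further assumptions on the receiver or information beyond its summaries.

## Appendix A Proofs

We first prove the lower bounds, then construct the two selectors, and finally derive Corollary 1.

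### A.1 Proofs of the Lower Bounds

Let $t=\lfloor m/2\rfloor$, so that $t\ge\ell\ge8$. A *profile with $H$ terms* is a function on subsets $B\subseteq[t]$ of the form

$$
g(B)=\sum_{h=1}^H\frac{\beta_h}{1+\sum_{j\in B}\omega_{hj}},\qquad\omega_{hj}\in[0,\infty],\quad\sum_h|\beta_h|\le1,
$$

where $1/\infty=0$. Every profile satisfies $|g|\le1$.

**Lemma 1 (Hiding a profile).** *Suppose a profile with $H$ terms satisfies $g([t])\ge\frac74\,2^{-\ell}$, and $|g(B)|<2^{-p}$ whenever $|B|<K$. Then there is a $K$-hard distribution over one-layer receivers with $H$ heads.*

*Proof.* Arrange the messages in $t$ pairs, with at most one left over. Let $T$ contain one message from each pair, chosen uniformly and independently. For $W>1$, let $\omega'_{hj}$ be $\omega_{hj}$ clipped to $[1/W,W]$.

In head $h$, give the prompt weight $1$ and value $\beta_h$, and give every message value $0$. In pair $j$, the member of $T$ has weight $\omega'_{hj}$ and the other message has weight $W^2\omega'_{hj}\ge W$. A leftover message has weight $W$.

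Let $W\to\infty$. If $A\not\subseteq T$, then $r_A\to0$. If $A\subseteq T$ and $B$ is the set of pairs it meets, then $r_A\to g(B)$. Call $A$ *revealing* if $A\subseteq T$ and $|A|\ge K$. There are finitely many choices of $(A,T)$, so some finite $W$ gives $r_T>\frac32\,2^{-\ell}$ for every $T$ and $|r_A|<2^{-p}$ for every non-revealing $A$. A non-revealing combination is thus read as $0$ and has utility $0$.

Fix the selector's random choices and answer all its reads with $0$. Its reads and its output form a list of at most $Q+1$ combinations that does not depend on $T$. Each is revealing with probability at most $2^{-K}$. If none is revealing, the actual run follows this list and has utility $0$. A union bound completes the proof. ∎

For $N\ge1$, define nodes and coefficients

$$
\rho_0=1,\qquad\rho_j=4j^2\ \ (1\le j\le N),\qquad\alpha_j=\prod_{0\le i\le N,\ i\ne j}\frac{\rho_i}{\rho_i-\rho_j}.
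$$

Lagrange interpolation gives $q(0)=\sum_j\alpha_jq(\rho_j)$ for every polynomial $q$ of degree at most $N$.

**Lemma 2 (Coefficient bound).** $\sum_{j=0}^N|\alpha_j|\,e^{\rho_j/(8N)}\le3$.

*Proof.* Wallis' product gives $0<\alpha_0\le\pi/2$. For $j\ge1$,

$$
|\alpha_j|=\frac{2}{4j^2-1}\cdot\frac{(N!)^2}{(N-j)!\,(N+j)!}
=\frac{2}{4j^2-1}\prod_{i=1}^j\Big(1-\frac j{N+i}\Big)
\le\frac{2\,e^{-j^2/(2N)}}{4j^2-1}.
$$

Since $\sum_{j\ge1}2/(4j^2-1)=1$, the sum in the lemma is at most $\frac\pi2e^{1/8}+1<3$. ∎

**Proof of Theorem 1(a).**

*Step 1: one group.* Let $G\subseteq[t]$ have $n\ge4N^2$ elements. For $B\subseteq G$ with $|B|=k$, a uniformly random $\rho$-subset of $G$ misses $B$ with probability

$$
q(\rho)=\binom{n-\rho}{k}\Big/\binom nk,\qquad 0\le\rho\le n.
$$

The function $B\mapsto\mathbf 1[B\cap R=\varnothing]$ is a profile term, with $\omega=\infty$ on $R$ and $\omega=0$ elsewhere. By Lemma 2,

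$$
g_G(B)=\frac14\Big(q(0)-\sum_{j=0}^N\alpha_jq(\rho_j)\Big)
$$

is a profile made of such indicators. We claim that

$$
g_G(G)=\tfrac14,\qquad g_G(B)=0\ \text{ if }k\le N,\qquad|g_G(B)|\le\tfrac14\,(4Nk/n)^{N+1}. \tag{4}
$$

The first statement holds because no nonempty subset of $G$ misses $G$. The second holds because $q$ is a polynomial of degree $k$.

For the third, let $k\ge s=N+1$. The interpolation error formula gives

$$
4|g_G(B)|=\big|q[0,\rho_0,\dots,\rho_N]\big|\cdot4^N(N!)^2,
$$

where brackets denote a divided difference. A divided difference of order $s$ at integer nodes is a convex combination of divided differences at $s+1$ consecutive integers within the same range. To see this, insert a missing integer $y$ between the extreme nodes $x_0<x_s$, use

$$
(x_s-x_0)\,q[x_0,\dots,x_s]=(y-x_0)\,q[x_0,\dots,x_{s-1},y]+(x_s-y)\,q[y,x_1,\dots,x_s],
$$

and induct on $x_s-x_0$. At consecutive integers in $[0,n]$, Pascal's rule gives

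$$
\big|q[\rho,\dots,\rho+s]\big|=\frac1{s!}\binom{n-\rho-s}{k-s}\Big/\binom nk\le\frac{(k/n)^s}{s!}.
$$

Since $4^N(N!)^2/(N+1)!\le(4N)^{N+1}$, this proves (4).

*Step 2: several groups.* Take $L=\lfloor\ell/8\rfloor$ disjoint groups of size $n=\lfloor t/L\rfloor\ge8$. Then $L\ge\ell/16$ and $Ln\ge t/2\ge m/5$. Define

$$
g(B)=\prod_Gg_G(B\cap G).
$$

A product of indicators $\mathbf 1[B\cap R=\varnothing]$ is another such indicator, so $g$ is a profile. It satisfies $g([t])=4^{-L}\ge2^{1-\ell}$. We consider two choices of $N$.

First take $N=\lfloor\sqrt n/2\rfloor$. By (4), $g(B)=0$ unless every group contains more than $\sqrt n/2$ elements of $B$. Hence $g(B)=0$ whenever

$$
|B|<K_1:=L\sqrt n/2,\qquad\text{and}\qquad K_1\ge\sqrt{m\ell}/18 .
$$

Next take $N=\lceil2p/L\rceil\le3p/L$, and set

$$
K_2:=\frac{Ln}{16N}\ge\frac{m\ell}{3840\,p}.
$$

If $4N^2>n$, then $K_2<K_1$ and the first choice suffices. Otherwise, suppose $|B|<K_2$. At least $L/2$ groups then contain at most $n/(8N)$ elements of $B$. By (4), each of these contributes a factor of magnitude at most $2^{-N-3}$. The other factors have magnitude at most one, so

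$$
|g(B)|\le2^{-(N+3)L/2}\le2^{-p-1}.
$$

One of the two choices therefore gives $|g(B)|\le2^{-p-1}$ for all $|B|<K:=\max\{K_1,K_2\}$.

*Step 3: the number of heads.* Let $\beta=\sum_h|\beta_h|$ be the total coefficient magnitude of $g$. Sample $H=32m4^p$ terms independently with probabilities $|\beta_h|/\beta$, and give each sampled term the coefficient $\beta\operatorname{sign}(\beta_h)/H$. The result is a profile with expectation $g$.

By Hoeffding's inequality, it deviates from $g$ by more than $2^{-p-2}$ at a given $B$ with probability at most $2e^{-m}<2^{-t}$. Some sample is therefore within $2^{-p-2}$ of $g$ at every $B$. This sample satisfies the hypotheses of Lemma 1 with the same $K$. ∎

**Proof of Theorem 1(b).** Set

$$
\lambda=\frac{\ell-3}5,\qquad\Lambda=\lambda^2t,\qquad N=\min\{p,\lfloor\Lambda^{1/3}/2\rfloor\},\qquad\kappa_j=\Lambda/\rho_j .
$$

By (2), we have $1\le\ell/8\le\lambda\le t$ and $\Lambda\ge8$. Thus $N\ge1$ and $m\ell^2/192\le\Lambda\le m\ell^2$. Comparing residues and limits at infinity gives

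$$
\Gamma(k):=\prod_{j=0}^N\frac{k-j}{k+\kappa_j}=1-\sum_{j=0}^N\frac{\sigma_j}{1+k/\kappa_j},
\qquad\sigma_j=\alpha_j\prod_{i=1}^N\Big(1+\frac i{\kappa_j}\Big).
$$

Because $\Lambda\ge8N^3$, the last product is at most $e^{N^2\rho_j/\Lambda}\le e^{\rho_j/(8N)}$. Lemma 2 yields $\sum_j|\sigma_j|\le3$. Hence $g(B)=\Gamma(|B|)/4$ is a profile with $N+2$ terms.

We next bound

$$
\Gamma(t)=\frac{\prod_{j=0}^N(1-j/t)}{\prod_{j=0}^N(1+\lambda^2/\rho_j)}.
$$

Since $\lambda\le t$, we have $N\le t/2$ and $N^2\le\lambda t/4$. The numerator is therefore at least $e^{-2N^2/t}\ge e^{-\lambda/2}$. By Euler's product for $\sinh$, the denominator is at most

$$
(1+\lambda^2)\frac{\sinh(\pi\lambda/2)}{\pi\lambda/2}\le e^{\lambda+\pi\lambda/2}.
$$

It follows that $\Gamma(t)\ge2^{-5\lambda}$ and $g([t])\ge2^{1-\ell}$.

It remains to choose $K$.

- If $N=p$, take $K=\kappa_N=\Lambda/(4p^2)$, which is at least $\Lambda^{1/3}$. For an integer $0\le k<K$, either $\Gamma(k)=0$ or all its factors lie in $[0,1/2]$. Thus $|\Gamma(k)|\le2^{-p-1}$.
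- If $N<p$, take $K=N+1>\Lambda^{1/3}/2$. Then $\Gamma(k)=0$ for integers $0\le k<K$. Also $p\ge K$, which gives $\Lambda/(4p^2)<\Lambda^{1/3}$.

In both cases $K\ge\frac12\max\{\Lambda^{1/3},\Lambda/(4p^2)\}$, and Lemma 1 applies. ∎

**Proof of Proposition 1.** Let $T\subseteq[m]$ be uniform. The input consists of a prompt token, one token for each delivered message, and two fixed final tokens $e_1,e_2$. We use one-hot embeddings and two extra coordinates, initially zero. Each layer writes to one extra coordinate, and $r_A$ is the second extra coordinate of $e_2$.

In layer one, messages in $T$ have value $1/m$ and other messages have value $-1/m$. The prompt has value $(\frac12-|T|)/m$, and $e_1,e_2$ have value $0$. Let $y_i\in[-1,1]$ be the output at token $i$. Token $e_1$ attends uniformly to itself and all earlier tokens, so

$$
y_{e_1}=\frac{\frac12-|A\triangle T|}{m(|A|+2)}.
$$

This is positive if $A=T$ and negative otherwise. Token $e_2$ gives itself logit $W$ and the other tokens logit $0$, so $Wy_{e_2}\to0$ as $W\to\infty$.

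In layer two, $e_2$ gives logit $Wy_i$ to $i\in\{e_1,e_2\}$ and logit $W(y_i-2)$ to every other token. Token $e_1$ has value $1$, and all other tokens have value $0$. As $W\to\infty$, the extra coordinates of $e_2$ tend to $(0,\mathbf 1[A=T])$.

For a large finite $W$, all combinations $A\ne T$ therefore have utility zero and the same rounded activations, which do not depend on $T$. A fixed $A$ equals $T$ with probability $2^{-m}$. The last paragraph of the proof of Lemma 1 now applies with $K=m$. ∎

### A.2 Proofs of the Upper Bounds

By Section 3.1, it suffices to estimate every $r_A$ to within $2^{-\ell-1}$. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

We use the existence of bounded-degree expanders of every size (see Alon, 2021), in the following form obtained from the lazy random walk. There are absolute constants $\nu$ and $\gamma\in(0,1)$ such that, for every $n$, some symmetric stochastic $n\times n$ matrix $M$ has at most $\nu$ nonzero entries per row and has all its eigenvalues on $\mathbf 1^\perp$ in $[0,1-\gamma]$.

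**Lemma 3 (A sparse polynomial with summable error).** *There is an absolute constant $C_0\ge1$ with the following property. For every $n\ge\ell$, there is a polynomial $P(z)=\sum_{U\in\mathcal F}c_U\prod_{j\in U}z_j$ with $P(\mathbf 1)=1$ such that*

$$
|P(z)|\le\frac{2^{-\ell}}{100\,s^2}\quad\text{for every }z\in\{0,1\}^n\text{ with exactly }s\ge1\text{ zeros.}
$$

*Its degree is at most $C_0\sqrt{n\ell}$. Its weight and $|\mathcal F|$ are at most $2^{C_0\sqrt{n\ell}}$.*

*Proof.* Let $b=\lceil\sqrt{48n/(\gamma\ell)}\rceil$, and let $\mathsf T_b$ be the Chebyshev polynomial of degree $b$. The polynomial

$$
\Phi(x)=\frac{1-\mathsf T_b(x)}{b^2(1-x)}
$$

satisfies $\Phi(1)=1$, and $0\le\Phi(x)\le2/(b^2(1-x))$ on $[0,1)$. Write $Z=\operatorname{diag}(z)$ and $s=n-\sum_iz_i$. Define

$$
P(z)=\prod_{j=1}^\ell\Big(1-\frac sj\Big)\cdot\frac1n\,\mathbf 1^{\top}\Phi(ZMZ)^{\ell+2}\,\mathbf 1,
$$

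reduced using $z_i^2=z_i$. Since $M\mathbf 1=\mathbf 1$, we have $P(\mathbf 1)=1$. The first factor vanishes for $1\le s\le\ell$.

Now let $s>\ell$. A unit vector $x$ supported on the ones of $z$ satisfies $\langle x,\mathbf 1\rangle^2/n\le1-s/n$, and hence $x^\top Mx\le1-\gamma s/n$. The eigenvalues of $ZMZ$ therefore lie in $[0,1-\gamma s/n]$. Thus $\Phi(ZMZ)$ has operator norm at most $\ell/(24s)$, and

$$
|P(z)|\le\binom{s-1}{\ell}\Big(\frac{\ell}{24s}\Big)^{\ell+2}\le\Big(\frac e{24}\Big)^{\ell}\frac{\ell^2}{576\,s^2}\le\frac{2^{-\ell}}{100\,s^2}.
$$

We finally bound the size of $P$. The first factor has degree $\ell$, at most $(en/\ell)^\ell$ monomials, and weight at most $(2n)^\ell/\ell!\le(2en/\ell)^\ell$. The last two quantities are $2^{O(\sqrt{n\ell})}$.

The Chebyshev recurrence shows that $\mathsf T_b$ has weight at most $3^b$. The $b$ coefficients of $b^2\Phi$ are partial sums of the coefficients of $1-\mathsf T_b$, so $\Phi$ has weight at most $4^b$. Hence $\Phi^{\ell+2}$ has degree at most $J=b(\ell+2)=O(\sqrt{n\ell})$ and weight at most $4^J$.

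Expanding over walks shows that $\frac1n\mathbf 1^\top(ZMZ)^j\mathbf 1$ is a convex combination of at most $n\nu^j$ monomials of degree at most $j+1$. The second factor of $P$ therefore has degree at most $J+1$, weight at most $4^J$, and at most $(J+1)n\nu^J$ monomials. Multiplying the two factors proves the lemma. ∎

**Proof of Theorem 2(a).** If $p<4C_0\ell$, then $m=O(m\ell/p)$ and we read every combination. Otherwise, let

$$
n=\min\Big\{m,\Big\lfloor\frac{p^2}{4C_0^2\ell}\Big\rfloor\Big\}\ge\ell .
$$

Divide $[m]$ into $n$ blocks of size at most $2m/n$, and take $P$ from Lemma 3. Read every subset of every $\mathcal C_U$ with $U\in\mathcal F$. The base-two logarithm of the number of reads is at most

$$
C_0\sqrt{n\ell}\,(1+2m/n)\le3C_0\,m\sqrt{\ell/n}=O(\sqrt{m\ell}+m\ell/p).
$$

We use the estimate (3). Read errors change it by at most $2^{C_0\sqrt{n\ell}-p}\le2^{-p/2}\le2^{-\ell-2}$. It remains to bound its error when the reads are exact.

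Fix $A$ and a head $h$. Give each index $i$ an independent exponential clock with rate $w_{hi}$. The head's output on any combination $B$ is the expectation of $v_{hi}$, where $i$ is the first index in $B\cup\{0\}$ to ring.

Condition on the clocks. Let $j_1,\dots,j_k$ be the blocks that contain a message of $A$ ringing before index $0$, ordered by their earliest such message. Let $v^{(1)},\dots,v^{(k)}$ be the values of these earliest messages, and let $v^{(k+1)}=v_{h0}$. The first index to ring in $(A\cap\mathcal C_U)\cup\{0\}$ has value

$$
v^{(1)}+\sum_{s=1}^k\big(v^{(s+1)}-v^{(s)}\big)\,\mathbf 1\big[U\cap\{j_1,\dots,j_s\}=\varnothing\big].
$$

Multiplying by $c_U$ and summing over $U$ gives

$$
v^{(1)}+\sum_{s=1}^k\big(v^{(s+1)}-v^{(s)}\big)P(z^{(s)}),
$$

where $z^{(s)}$ has zeros exactly at $j_1,\dots,j_s$. The first index to ring in $A\cup\{0\}$ has value $v^{(1)}$. By Lemma 3, the difference has norm at most

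$$
2\mu_h\sum_{s\ge1}\frac{2^{-\ell}}{100s^2}\le\mu_h2^{-\ell-2}.
$$

We take expectations, sum over heads, and add the read error. This gives $\|\hat r_A-r_A\|\le2^{-\ell-1}$. ∎

**Lemma 4 (Extrapolating one head).** *Let $N\ge4\ell$ be an integer, let $\theta=2\ell/N^2$, and let $x_j=(j\theta)^2$ for $1\le j\le N$. There are real numbers $c_j$ with $\sum_j|c_j|\le8^N$ such that*

$$
\Big|\phi(1)-\sum_{j=1}^Nc_j\phi(x_j)\Big|\le6\mu e^{-2\ell}
$$

*for every function $\phi(x)=(\kappa v+xv')/(\kappa+x)$ with $\kappa>0$ and $|v|,|v'|\le\mu$.*

*Proof.* Note that $x_N=4\ell^2/N^2\le1/4$. Let $\Pi(\zeta)=\prod_{j=1}^N\frac{\zeta+j\theta}{\zeta-j\theta}$, so that $\Pi(-\zeta)=1/\Pi(\zeta)$. Define a rational function $\Psi$ by

$$
\Psi(\zeta^2)=\tfrac12\big(\Pi(\zeta)+\Pi(-\zeta)\big).
$$

On the imaginary axis $|\Pi|=1$, so $|\Psi(x)|\le1$ for $x\le0$. Also $\Pi(1)\ge e^{2\theta\sum_jj}\ge e^{2\ell}$, so $\Psi(1)\ge e^{2\ell}/2\ge1$. The function $\Psi$ is bounded at infinity. Its only poles are simple poles at the $x_j$, with residues of magnitude

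$$
2x_j\prod_{i\ne j}\frac{j+i}{|j-i|}=x_j\binom{N+j}j\binom Nj.
$$

Define $c_j$ by the partial fraction expansion

$$
\frac{\Psi(x)}{\Psi(1)(1-x)}=\frac1{1-x}+\sum_{j=1}^N\frac{c_jx_j}{x-x_j}.
$$

Then $\sum_j|c_j|\le\frac43\sum_j2^{N+j}\binom Nj\le\frac43\,6^N\le8^N$. Setting $x=-\kappa$ gives

$$
\Big|\frac1{1+\kappa}-\sum_jc_j\frac{x_j}{x_j+\kappa}\Big|\le2e^{-2\ell}\qquad\text{for all }\kappa\ge0.
$$

The case $\kappa=0$ bounds the error on the constant function $1$. Writing $\phi(x)=v+(v'-v)\,x/(x+\kappa)$ completes the proof. ∎

**Proof of Theorem 2(b).** Let $N=\lfloor p/9\rfloor$. If $N<4\ell$, then $p<36\ell$, so $m=O(m\ell^2/p^2)$ and we read every combination. Assume now that $N\ge4\ell\ge32$, and take $x_j$ and $c_j$ from Lemma 4. Note that $x_j\ge N^{-4}$.

*The selector.* For each $j$, choose a distribution $\mathcal D_j$ over subsets of $[m]$ under which messages are included pairwise independently with probability $x_j$. Only $m+\binom m2$ moments are prescribed, so by Carathéodory's theorem we may assume that its support has at most $m^2$ sets.

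We read every combination $D\cup B$ such that $|D|\le2H2^p$ and $B\subseteq R$, where $R$ is in the support of some $\mathcal D_j$ and $|R|\le3x_jm$. The number of reads is at most

$$
Nm^2\cdot2^{12m\ell^2/N^2}\cdot(m+1)^{2H2^p},
$$

which satisfies the stated bound. As the estimate, we take any one-layer receiver $r'$ with at most $H$ heads that agrees with every read to within $2^{-p}$. The true receiver is one such choice.

*The error.* Fix $A$, and choose a linear functional of norm one whose value at $r_A-r'_A$ is $\|r_A-r'_A\|$. Applying it to $r_B-r'_B$ gives a scalar function $f(B)$ of the form (1), with at most $2H$ heads and $\sum_h\mu_h\le2$. From now on, weights and values refer to the heads of $f$. Every read combination $B$ satisfies $|f(B)|\le2^{1-p}\le2^{-4N}$.

Let $\eta=2^{-9N}$ and $Z_h=\sum_{i\in A\cup\{0\}}w_{hi}$. Define

$$
D=\{i\in A:\ w_{hi}>\eta Z_h\text{ for some }h\},
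$$

so that $|D|\le2H/\eta\le2H2^p$. Let $\phi_h(x)$ be the output of head $h$ on $A$ after the weights of $A\setminus D$ are multiplied by $x$. Each $\phi_h$ has the form required by Lemma 4, with $\mu=\mu_h$. The sum $\phi=\sum_h\phi_h$ satisfies $\phi(1)=f(A)$.

Draw $R\sim\mathcal D_j$, and let $B_R=D\cup(A\cap R)$. Write the output of head $h$ on $B_R$ as $X/Y$, with numerator and denominator as in (1). Then $\phi_h(x_j)=\mathbb EX/\mathbb EY$ and $\mathbb EY\ge x_jZ_h$. Pairwise independence gives

$$
\operatorname{Var}Y\le x_j\sum_{i\in A\setminus D}w_{hi}^2\le x_j\eta Z_h^2,\qquad\operatorname{Var}X\le\mu_h^2\,x_j\eta Z_h^2 .
$$

Since $|X/Y|\le\mu_h$, we obtain

$$
\mathbb E\Big|\frac XY-\frac{\mathbb EX}{\mathbb EY}\Big|\le\frac{\mathbb E|X-\mathbb EX|+\mu_h\,\mathbb E|Y-\mathbb EY|}{\mathbb EY}\le2\mu_h\sqrt{\eta/x_j}.
$$

Summing over heads gives $\mathbb E|f(B_R)-\phi(x_j)|\le4\sqrt{\eta/x_j}$. We apply Markov's inequality to this error and to $|R|$, each with failure probability at most $1/3$. Some $R$ in the support therefore satisfies both $|R|\le3x_jm$ and

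$$
|f(B_R)-\phi(x_j)|\le12\sqrt{\eta/x_j}\le12N^22^{-9N/2}\le2^{-4N},
$$

where the last step uses $N\ge32$. This $B_R$ was read, so $|\phi(x_j)|\le2^{1-4N}$. The argument holds for every $j$, and Lemma 4 gives

$$
\|r_A-r'_A\|=|\phi(1)|\le8^N\,2^{1-4N}+12e^{-2\ell}\le2^{-\ell-1}.\qquad∎
$$

### A.3 Proof of Corollary 1

A $K$-hard distribution implies $Q^\star\ge2^{K-1}-1$. Part (i) follows from Theorems 1(a) and 2(a). In part (ii), and in the first case of part (iii), we have $H2^p\log m=o(m\ell^2/p^2)$, so Theorems 1(b) and 2(b) match. In the second case of part (iii), $32m4^p\le128m^{1+2\delta}\le H$ for large $m$. Theorems 1(a) and 2(a) then match, and the term $m\ell/p$ dominates. ∎

## Appendix B Discussions

Our bounds count reads. The selectors may still use a large amount of arithmetic to form and maximize the estimated scores. The lower bounds do not cover selectors that inspect individual heads or can simulate the receiver from its weights and private input.

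The hard receivers are worst-case constructions that rely on cancellation between heads. We make no claim that trained models behave this way, and our asymptotic bounds do not bear on the two-message experiments of Meng et al. (2026).

The case of polynomially many heads and arbitrarily high finite precision remains open. At constant $\ell$, with at least $2+(m\ell^2)^{1/3}$ heads, our results place $\log Q^\star$ between $\Omega(m^{1/3})$ and $O(m^{1/2})$.
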